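# Retracing is optimal for visibility maintenance between identical Dubins-like vehicles with convex footprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower must keep a leader inside a compact convex sensor footprint, with their heading difference bounded by $b<\pi$. Both vehicles move forward and obey the same independent bounds on speed and turn rate. We prove that some causal strategy succeeds from some initial configuration if and only if the follower can succeed by *retracing* the leader's motion with a constant time delay. This gives closed-form necessary and sufficient conditions for boxes and annular sectors, and the largest tolerable sensing latency. An agility margin $\varepsilon$ is worth at most an $O(\varepsilon)$ enlargement of the footprint, and the criterion persists in space for axisymmetric footprints. For square footprints and $b=\pi/2$, we also find the exact maximum length of a chain of arbitrarily agile followers.

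*Key words:* Visibility maintenance; Leader-follower; Controlled invariance; Surveillance games; Reachable sets

## 1 Introduction

### 1.1 Problem description and motivation

Morbidi, Bullo and Prattichizzo [1] study the *visibility maintenance problem* (VMP), in which a forward-moving unicycle must keep another one inside a visibility set. Their sufficient conditions require the follower to have a strictly wider speed range than the leader. The margins add up along a chain of robots and limit its length.

A fleet, however, usually consists of copies of one vehicle. We therefore ask: *which sensors allow a vehicle to keep its own twin in view?*

One strategy is always available to a twin: do what the leader did $T$ seconds ago. It looks wasteful. It ignores the latest $T$ seconds of observations, never cuts a corner, and lets the gap stretch with the leader's speed. We show that for convex footprints it succeeds whenever any strategy does.

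### 1.2 Literature review

Feedback designs for visibility and formation keeping, such as [1–4], guarantee success under sufficient conditions. They do not decide whether another controller could manage with a smaller sensor. Hamilton–Jacobi methods [5] compute optimal tracking bounds numerically, one model and one error measure at a time.

Among surveillance games, Lewin and Olsder [6] treat a conic sensor and an omnidirectional evader. Closest to our work are the games between identical constant-speed cars of Greenfeld [7], for a disk centered at the pursuer, and Ruiz [8], for a semi-infinite cone. Both use Isaacs' method, which needs a new analysis for each sensor shape, and both obtain partial solutions. We know of no published exact criterion for general convex footprints, or for the boxes of [1].

Following with a constant delay is a standard idea [9–11], and the positions reachable by a Dubins car are classical [12]. Our contribution is the converse statement. Definition 1 is a standard notion of differential games, see [13]. The monotone quantities of Sect. 2.3 are in the spirit of subsolutions in weak KAM theory [14]. Sect. 4.3 uses trailer kinematics, as in [4,15].

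### 1.3 Original contributions

Theorem 5 bounds from below *every* compact controlled invariant set of two identical vehicles. If the largest heading difference on the set is $\varphi<\pi$, then the convex hull of its relative positions contains all those produced by retracing with the same $\varphi$. The bound is attained.

In the proof, the leader drives a loop, fast when it faces a chosen direction and slowly otherwise. An identical vehicle cannot gain ground on this maneuver. Meanwhile the chosen direction sweeps through the follower's frame, so that every supporting line of the footprint is tested.

Theorem 8 then reduces solvability, for convex footprints and a freely chosen initial state, to a test on the single number $T$. We do not describe all winning initial states, and we do not treat arbitrary convex constraints coupling position and heading.

### 1.4 Organization

Sect. 2 proves the bound on invariant sets, and Sect. 3 applies it to the VMP. Sect. 4 treats unequal vehicles, motion in space and chains. Sect. 5 evaluates the criteria on the data of [1], and Sect. 6 lists open problems.

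## 2 Controlled invariant sets of two identical vehicles

### 2.1 Modeling

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $x_+=\max\{x,0\}$, and let $\mathbb B$ be the closed unit disk. The leader L and the follower F obey
$$\dot P=v\,e(\theta),\qquad \dot\theta=\omega,\qquad v\in[m,M],\quad |\omega|\le\Omega,$$
where $m=1-V$, $M=1+V$ and $0\le V<1$. Inputs $u=(v,\omega)$ are measurable. Rescaling time and length, we take $\Omega=1$ unless $\Omega$ is displayed.

Let $p$ and $q$ be the vector $P_L-P_F$ expressed in the frames of F and L, respectively, and let $\beta=\theta_L-\theta_F\in\mathbb R$. The state is $s=(p,\beta)$, and it determines $q$.

A *strategy* maps inputs of L to inputs of F causally: $u_F$ on $[0,t]$ depends only on $u_L$ on $[0,t]$. Memory, discontinuities and knowledge of the leader's current input are allowed.

**Definition 1 (Controlled invariance).** A nonempty closed set $K$ is *controlled invariant* if, for every $s(0)\in K$ and every input of L, some input of F keeps $s(t)\in K$ for all $t\ge0$.

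**Lemma 2.** *Fix a strategy and an initial state. The closure of the set of states visited, over all inputs of L, is controlled invariant.*

*Proof:* At a visited state, append the new input of L to the one that led there, and use causality. At a limit of visited states, take a weak-* limit of the corresponding inputs of F. It is admissible because the input set is compact and convex. The trajectories converge because the dynamics is affine in the input. ∎

### 2.2 The retracing strategy

Let $\mathcal R(T)$ be the compact set of poses $(P(T),\theta(T))$ that one vehicle can reach from $(0,0)$ at time $T$. If $s(0)\in\mathcal R(T)$, some input of duration $T$ carries the pose of F to that of L. Regard it as the input of L on $[-T,0]$ and set
$$u_F(t)=u_L(t-T).$$
Then $s(t)\in\mathcal R(T)$ for all $t\ge0$. We call this *retracing with delay $T$*.

Define
$$f(\theta)=\max_{v\in[m,M]}v\cos\theta,\qquad g(\theta)=\int_0^\theta\big(M-f(t)\big)\,dt .$$
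The function $g$ is odd and strictly increasing. Its derivative is even, $2\pi$-periodic and nondecreasing on $[0,\pi]$, with $g'(0)=0$ and $g'\le2$.

**Lemma 3.** *Let $0\le T<\pi$. On $\mathcal R(T)$ we have $\max|\beta|=T$, $\max|p|=MT$ and $\min|p|=2m\sin(T/2)$. The sets $p(\mathcal R(T))$ and $q(\mathcal R(T))$ have the same convex hull $\mathcal C(T)$. Its support function in the directions $e(\pm\psi)$, $0\le\psi\le\pi$, is*
$$h_T(\psi)=\int_0^T f\big((\psi-t)_+\big)\,dt=MT-g(\psi)+g\big((\psi-T)_+\big).\tag{1}$$

*Proof:* The two maxima are clear. At time $t$ the heading makes an angle of at least $(\psi-t)_+$ with $e(\psi)$. Equality holds if the vehicle turns toward $e(\psi)$ and then goes straight, which gives (1). Time reversal exchanges $p$ and $q$. Projecting on the heading at time $T/2$ gives $|p|\ge m\int_0^T\cos(t-T/2)\,dt=2m\sin(T/2)$, with equality for the slowest full-rate turn. ∎

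### 2.3 Two monotone quantities

For a state $s$ and an angle $\theta$, put
$$\Pi_\pm(s,\theta)=p\cdot e(-\theta)\pm\big[g(\theta+\beta)-g(\theta)\big].$$
These functions are $2\pi$-periodic in $\theta$. To *start from* $(s,\theta)$ means to choose the fixed frame so that $\theta_F(0)=\theta$. Along a motion we evaluate $\Pi_\pm$ at $\theta=\theta_F$, so that
$$\Pi_\pm=z\pm[g(\theta_L)-g(\theta_F)],\qquad z=(P_L-P_F)\cdot e(0)=p\cdot e(-\theta_F)=q\cdot e(-\theta_L).$$

Since $f=M\cos$ on $[-\frac\pi2,\frac\pi2]$ and $f=m\cos$ on $[\frac\pi2,\frac{3\pi}2]$,
$$\Pi_+(s,\theta)-M\beta=\big(p-2v\sin(\beta/2)\,e(\beta/2)\big)\cdot e(-\theta).\tag{2}$$
Here $v=M$ if both $\theta$ and $\theta+\beta$ lie in the first interval, and $v=m$ if both lie in the second. In particular, if $|\beta|\le b<\pi$ and $\delta=(\pi-b)/2$, then
$$\tfrac12\big[\Pi_+(s,-\tfrac\beta2+\delta)+\Pi_+(s,-\tfrac\beta2-\delta)\big]-M\beta=\cos\delta\,\big[\Pi_+(s,-\tfrac\beta2)-M\beta\big].\tag{3}$$

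The leader will use three open-loop maneuvers. In a *left* or *right turn*, $\omega_L=+1$ or $-1$, and the speed is chosen so that $v_L\cos\theta_L=f(\theta_L)$. In a *run*, $\theta_L\in2\pi\mathbb Z$, $\omega_L=0$ and $v_L=M$.

For later use, the next lemma gives F the input set
$$\mathcal U_\varepsilon=[m-\varepsilon,M+\varepsilon]\times[-1-\varepsilon,1+\varepsilon],\qquad 0\le\varepsilon<m .$$
Identical vehicles correspond to $\varepsilon=0$.

**Lemma 4.** *During a left turn (upper signs), a right turn (lower signs) or a run (either sign),*
$$\dot\Pi_\pm\ge g'(\theta_F)(1\mp\omega_F)-\varepsilon\ge-3\varepsilon.\tag{4}$$
*For a run on $[0,\tau]$ with $\theta_L=0$ and $|\theta_F|\le b<\pi$, let $\mu=\min|\theta_F|$. Then*
$$(1+\varepsilon)\big(z(\tau)-z(0)+\varepsilon\tau\big)\ge g(|\theta_F(0)|)+(\tau-b)\,g'(\mu).\tag{5}$$

*Proof:* In each maneuver,
$$\dot z\ge f(\theta_L)-f(\theta_F)-\varepsilon=g'(\theta_F)-g'(\theta_L)-\varepsilon .$$
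Also $\pm g'(\theta_L)\omega_L=g'(\theta_L)$, and (4) follows.

For (5), let $\gamma=|\theta_F|$. Since $|\dot\gamma|\le1+\varepsilon$,
$$(1+\varepsilon)(\dot z+\varepsilon)\ge(1+\varepsilon)g'(\gamma)\ge\big(g'(\gamma)-g'(\mu)\big)|\dot\gamma|+g'(\mu).$$
As $\gamma$ travels from $\gamma(0)$ to $\mu$, the first term on the right integrates to at least $g(\gamma(0))-g(\mu)-(\gamma(0)-\mu)g'(\mu)$. This is at least $g(\gamma(0))-b\,g'(\mu)$, because $g(\mu)\le\mu g'(\mu)$. ∎

**Theorem 5 (Main result).** *Let $K$ be a compact controlled invariant set for identical vehicles. Put $\varphi=\max_K|\beta|$ and $r=\max_K|p|$, and assume $\varphi<\pi$. Then $r\ge M\varphi$ and*
$$\mathcal C(\varphi)+(r-M\varphi)\,\mathbb B\ \subset\ \operatorname{conv}p(K)\cap\operatorname{conv}q(K).\tag{6}$$
*If the origin is not interior to $\operatorname{conv}p(K)$, then also $\min_K|p|\le2m\sin(\varphi/2)$.*

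*Proof:* Throughout, F answers each maneuver with an input that keeps the state in $K$. We use (3)–(5) with $\varepsilon=0$ and $b=\varphi$. After a reflection, we may assume that $\beta=\varphi$ somewhere on $K$.

*Step 1: the largest heading difference.* Let
$$c=\max\{\Pi_+(s,\theta):s\in K,\ \beta=\varphi,\ \theta\in\mathbb R\}-M\varphi .$$
Start from a maximizer and let L turn left forever. Since $\dot\beta=1-\omega_F\ge0$ and $\beta\le\varphi$, we have $\beta\equiv\varphi$ and $\omega_F=1$. By (4) and maximality, $\Pi_+\equiv M\varphi+c$.

At some instant $\theta_F=-\varphi/2$ modulo $2\pi$. For the state at that instant, the left side of (3) is at most $c$ and the right side equals $c\cos\delta$. As $\cos\delta<1$, we get $c\ge0$.

*Step 2: an aligned state at maximal range.* Let $D$ be the maximum of $\Pi_+$ and $\Pi_-$ over $K\times\mathbb R$. Then $D\ge M\varphi+c$. Also $D\ge r$, since $\max\{\Pi_+,\Pi_-\}\ge p\cdot e(-\theta)$.

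Start from a maximizer and let L turn in the corresponding direction until $\theta_L\in2\pi\mathbb Z$. Shift both headings so that $\theta_L=0$. Whenever $\theta_L=0$,
$$\max\{\Pi_+,\Pi_-\}=z+g(|\theta_F|)\le D,$$
and by (4) equality holds at the end of the turn. Now let L run for time $\varphi$. By (5) the run ends with $z\ge D$, hence with $z=D$ and $\theta_F=0$. Thus $r=D\ge M\varphi+c$, and $K$ contains the state $s_*=((r,0),0)$.

*Step 3: one loop tests all directions.* Start from $(s_*,0)$. Let L turn left until $\theta_L=2\pi$, and then run for time $\varphi$. By (4) and maximality, $\Pi_+\equiv r$. As in Step 2, the run ends with $\theta_F=2\pi$.

Fix $\psi\in[0,\pi]$. At some instant $\theta_F=2\pi-\psi$, and then $\theta_L\le2\pi-(\psi-\varphi)_+$. Using $g(2\pi-x)=g(2\pi)-g(x)$ and (1),
$$p\cdot e(\psi)=\Pi_+-g(\theta_L)+g(\theta_F)\ge r-g(\psi)+g\big((\psi-\varphi)_+\big)=h_\varphi(\psi)+r-M\varphi.\tag{7}$$

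Since $\Pi_+$ is constant, (4) forces $g'(\theta_F)\omega_F=g'(\theta_F)\ge0$. Hence $g(\theta_F)$ is nondecreasing, and $\theta_F\ge0$ throughout. At the instant when $\theta_L=\psi$ we therefore have $\theta_F\ge(\psi-\varphi)_+$, and
$$q\cdot e(-\psi)=r-g(\psi)+g(\theta_F)\ge h_\varphi(\psi)+r-M\varphi .$$
A right loop from $s_*$ gives the same bounds in the mirror directions. Comparing support functions proves (6).

*Step 4: the minimal range.* In the motion of Step 1, take the state at which $\theta_F=\pi-\varphi/2$ modulo $2\pi$. Let $p_0=2m\sin(\varphi/2)\,e(\varphi/2)$, a point of $\mathcal C(\varphi)$. By (2), the function $\theta\mapsto(p-p_0)\cdot e(-\theta)$ has a local maximum of value $c$ at $\pi-\varphi/2$. Hence $p=p_0-c\,e(\varphi/2)$.

Since $c\le r-M\varphi$, (6) shows that $\operatorname{conv}p(K)\supset p_0+c\mathbb B$. If the origin is not an interior point, then $c\le|p_0|$, and so $|p|=|p_0|-c\le2m\sin(\varphi/2)$. ∎

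For every $\varphi<\pi$ and $r\ge M\varphi$, equality holds in (6) for $K=\mathcal R(\varphi)+\big((r-M\varphi)\mathbb B\times\{0\}\big)$. This set is kept invariant by retracing a translate of the leader's track.

## 3 The visibility maintenance problem for identical vehicles

### 3.1 Problem statement

**Assumption 6.** The visibility set is
$$\mathcal S=\{s:\ p\in\mathcal F,\ \ q\in\mathcal G,\ \ |p|\ge\rho,\ \ |\beta|\le b\},$$
where $\mathcal F$ is compact and convex, $\mathcal G$ is closed and convex, $\rho\ge0$ and $0\le b<\pi$. If $\rho>0$, the origin is not interior to $\mathcal F$.

The footprint $\mathcal F$ need not be symmetric. The set $\mathcal G$ can describe where a marker on the leader is readable from, and $\rho$ is a stand-off distance. Unless they are mentioned, $\mathcal G=\mathbb R^2$ and $\rho=0$.

**Problem 7 (VMP).** Find an initial state and a strategy such that $s(t)\in\mathcal S$ for all $t\ge0$ and all inputs of L.

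The design in [1] makes all of $\mathcal S$ invariant, which asks for more. Our necessary conditions therefore apply to that formulation too. Our sufficient conditions concern initial states in $\mathcal R(T)$.

### 3.2 Solution method

**Theorem 8 (Solvability of the VMP).** *Under Assumption 6, the VMP for identical vehicles is solvable if and only if the set*
$$\mathcal T=\{T\in[0,b]:\ \mathcal C(T)\subset\mathcal F\cap\mathcal G,\ \ 2m\sin(T/2)\ge\rho\}$$
*is nonempty. This set is a compact interval, and retracing with any delay $T\in\mathcal T$ is a solution. For every solution, the supremum of $|\beta|$ over all motions belongs to $\mathcal T$.*

*Proof:* By Lemma 3, $T\in\mathcal T$ implies $\mathcal R(T)\subset\mathcal S$, so retracing works. Conversely, Lemma 2 turns a solution into a compact controlled invariant set $K\subset\mathcal S$, and Theorem 5 gives $\max_K|\beta|\in\mathcal T$.

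The integrand in (1) is nondecreasing in $t$, so $h_T(\psi)$ is continuous and convex in $T$. Each supporting half-plane of $\mathcal F$ or $\mathcal G$ thus confines $T$ to a closed interval, as does the stand-off condition. ∎

**Remark 9 (Sensors that ignore the heading).** If $p\cdot e(0)\ge x_0>0$ on $\mathcal S$, the constraint on $\beta$ may be dropped. Theorem 8 then holds with $[0,\pi)$ in place of $[0,b]$.

To see this, take $|\beta(0)|\le\pi$, and suppose that the set $K$ of Lemma 2 contains a state with $\beta=\pi$. On successive intervals of length $\eta$, let L choose $\omega_L=-1$ if the interval begins with $\beta\ge\pi$, and $\omega_L=1$ otherwise. Then $|\beta-\pi|\le2\eta$ forever, and
$$\tfrac{d}{dt}\tfrac12|p|^2=v_L\,p\cdot e(\beta)-v_F\,p\cdot e(0)\le-2mx_0+2M\eta\max_{\mathcal F}|p| .$$
For small $\eta$ the right side is a negative constant, which is absurd. The case $\beta=-\pi$ is symmetric. So $K$ is compact with $\varphi<\pi$, and Theorem 5 applies. Finally, $\mathcal T$ stays away from $\pi$, since the slowest turn requires $m\sin T\ge x_0$.

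**Corollary 10 (Boxes and sectors).** *Consider identical vehicles with turn-rate bound $\Omega$.*

*(i) Let $\mathcal F=[d-a,d+a]\times[-a,a]$, with $d>a>0$ and $b\le\pi/2$, as in [1]. The VMP is solvable if and only if*
$$\Omega(d-a)\le m\sin\varphi_*,\qquad \varphi_*=\min\Big\{b,\ \frac{\Omega(d+a)}M,\ \arccos\Big[\Big(1-\frac{\Omega a}M\Big)_+\Big]\Big\}.$$

*(ii) Let $\mathcal S$ be given by $0<\rho\le|p|\le\bar r$ and $|\arg p|\le\alpha$, where $0<\alpha<\pi/2$, with no constraint on $\beta$. The VMP is solvable if and only if*
$$\Omega\rho\le2m\sin\frac{\varphi_*}2,\qquad \varphi_*=\min\Big\{\frac{\Omega\bar r}M,\ \alpha+2\arcsin\Big(\sqrt{\frac mM}\,\sin\frac\alpha2\Big)\Big\}.$$

*Proof:* Take $\Omega=1$. For $T\le\pi/2$, formula (1) gives $h_T(0)=MT$, $h_T(\pi/2)=M(1-\cos T)$ and $h_T(\pi)=-m\sin T$. This proves (i).

For (ii), use Remark 9. The set $\mathcal C(T)$ lies in the sector of radius $\bar r$ exactly when $MT\le\bar r$ and $h_T(\frac\pi2+\alpha)\le0$. The latter function is convex in $T$ and negative on $(0,\alpha]$. On $[\alpha,\alpha+\frac\pi2]$ it equals $M(1-\cos(T-\alpha))-m(1-\cos\alpha)$, whose zero is the second entry of the minimum. ∎

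A strategy has *latency* $\tau$ if $u_F$ on $[0,t]$ depends only on $u_L$ on $[0,t-\tau]$.

**Corollary 11 (Largest latency).** *In the setting of Theorem 8, let $\mathcal T\ne\emptyset$. A solution with latency $\tau$ exists if and only if $\tau\le\max\mathcal T$.*

*Proof:* Retracing with delay $\max\mathcal T$ gives sufficiency. Conversely, F moves in the same way on $[0,\tau]$ whether L turns left or right. The two values of $\beta(\tau)$ differ by $2\tau$, so $\tau\le\sup|\beta|\in\mathcal T$. ∎

**Remark 12 (Role of the hypotheses).** Convexity cannot be dropped. A follower that starts parallel to L and copies its current input keeps $p$ on a circle, which contains no set $p(\mathcal R(T))$.

The independence of the input bounds also matters. If $|\omega|\le1$ is replaced by $|\omega|\le v$, following at a small arc length $\ell$ keeps $p\cdot e(0)$ in $[\sin\ell,\ell]$. A time delay needs all of $[mT,MT]$, so no delay fits when $\ell/\sin\ell<M/m$.

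## 4 Extensions and applications

### 4.1 Followers with an agility margin

The criterion is stable when the vehicles are only nearly identical.

**Theorem 13.** *Let $\mathcal S=\mathcal F\times[-b,b]$, with $\mathcal F$ compact and convex and $b<\pi$. Suppose that the VMP is solvable by a follower with input set $\mathcal U_\varepsilon$. Then*
$$\mathcal C(T)\subset\mathcal F+C\varepsilon\,\mathbb B\quad\text{for some }T\in[0,b],$$
*where $C$ depends only on $b$ and $\max_{\mathcal F}|p|$.*

The proof is in the Appendix.

### 4.2 Vehicles in space

Let two vehicles in $\mathbb R^3$ obey $\dot P=v\,\mathbf t$, with $|\mathbf t|=1$, $|\dot{\mathbf t}|\le1$ and $v\in[m,M]$. Let $\mathcal F\subset\mathbb R^2$ be compact, convex and symmetric about the first axis. The vector $P_L-P_F$ must stay in the solid obtained by revolving $\mathcal F$ about $\mathbf t_F$, and the angle between the headings must not exceed $b<\pi$.

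**Theorem 14.** *This spatial VMP is solvable if and only if $\mathcal C(T)\subset\mathcal F$ for some $T\in[0,b]$.*

*Proof:* In a direction at angle $\psi$ to $\mathbf t_F$, the support function of the solid equals that of $\mathcal F$, say $h_{\mathcal F}(\psi)$. The proof of (1) is unchanged in space, so retracing gives sufficiency.

Conversely, construct a compact invariant set $K$ of triples $(P_L-P_F,\mathbf t_F,\mathbf t_L)$ as in Lemma 2. Let $\varphi$ be the largest angle between the headings on $K$. From a state attaining it, let $\mathbf t_L$ move at unit rate away from $\mathbf t_F$, along a great circle through both. By the triangle inequality on the sphere, the angle stays at most $\varphi$ only if $\mathbf t_F$ follows along the same circle at unit rate.

Hence Step 1 of Theorem 5 applies to the states with angle $\varphi$ on this oriented circle, projected on its plane. It yields a direction $\mathbf e$ in that plane and a perpetual turn with $\Pi_+\ge M\varphi$, where $z=(P_L-P_F)\cdot\mathbf e$. When $\theta_F=-\psi$ with $\psi\in[\varphi,\pi]$, this reads $z\ge h_\varphi(\psi)$.

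Once $\mathbf t_L=\mathbf e$, let L run forever, and let $\gamma$ be the angle between $\mathbf t_F$ and $\mathbf e$. Then $\dot z\ge g'(\gamma)$ and $|\dot\gamma|\le1$, so $z+g(\gamma)\ge M\varphi$ persists. Since $z$ is bounded, $\inf\gamma=0$. Thus $\gamma$ takes each value $\psi\in(0,\varphi]$, and at that instant $z\ge M\varphi-g(\psi)=h_\varphi(\psi)$. Therefore $h_{\mathcal F}\ge h_\varphi$ on $(0,\pi]$, and at $0$ by continuity. ∎

### 4.3 Chain of robots

Consider $n\ge2$ planar robots. Robot 1 moves freely, and robot $k+1$ must keep robot $k$ in $\mathcal S$.

For identical robots under Assumption 6, Theorem 8 leaves two possibilities. If $\mathcal T=\emptyset$, even the first link fails. Otherwise each robot retraces its predecessor, and every length is possible. The finiteness of chains found in [1] is thus a property of the conditions used there.

Intermediate lengths occur when the followers may be more agile than robot 1.

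**Theorem 15 (Exact length of a chain).** *Let robot 1 have bounds $V,\Omega$, and let the followers' bounds $V_k<1$, $\Omega_k<\infty$ be chosen freely. Let all followers use the box of Corollary 10(i) with $b=\pi/2$. Put $\xi=d-a$ and*
$$R_1=m/\Omega,\qquad R_{k+1}=a+\sqrt{R_k^2-\xi^2}\quad\text{as long as }R_k\ge\xi .$$
*A chain of $n$ robots can maintain visibility from some initial configuration if and only if $R_1,\dots,R_{n-1}$ are defined and at least $\xi$. If $R_1\ge\xi$ and $R_2\ge R_1$, following at a constant arc length works for every $n$.*

*Proof:* For *necessity*, let robot 1 circle the origin at radius $R_1$, and put $r_k=\limsup_{t\to\infty}|P_k(t)|$. Choose $t_j\to\infty$ with $|P_{k+1}(t_j)|\to r_{k+1}$.

The function $P_{k+1}\cdot e(\theta_{k+1})$ is uniformly continuous, and the speed is bounded away from zero. So this function tends to $0$ along $t_j$. Otherwise $|P_{k+1}|$ would exceed $r_{k+1}$ by a fixed amount shortly before or after infinitely many $t_j$.

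In the frame of robot $k+1$, the origin therefore approaches $\{(0,\pm r_{k+1})\}$, while robot $k$ lies in the box. Hence
$$r_k^2\ge\xi^2+(r_{k+1}-a)_+^2 .$$
By induction, $\xi\le r_k\le R_k$ for $k\le n-1$.

For *sufficiency*, suppose that robot $k$ has speed in $[m_k,M]$, with $m_k>0$, and curvature at most $1/R$, with $R\ge\xi$. Define $0\le\alpha<\gamma\le\pi/2$ by
$$R\sin\gamma=\xi,\qquad R\cos\alpha=\min\{R,\ a+R\cos\gamma\}.$$
Let a virtual vehicle follow the track of robot $k$ at arc length $\ell=R(\gamma-\alpha)$. Let robot $k+1$ move as its trailer, with a bar of length $\lambda=R\sin\alpha$, or coincide with it if $\alpha=0$. All vehicles start aligned on a straight track.

For $\alpha>0$, the hitch angle obeys $\dot\chi=v(\kappa-\sin\chi/\lambda)$, where $|\kappa|\le1/R$. Hence $|\chi|\le\alpha$. The trailer has speed $v\cos\chi\in[m_k\cos\alpha,M]$ and curvature $|\tan\chi|/\lambda\le1/(R\cos\alpha)$. These bounds also hold for $\alpha=0$.

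At arc length $\sigma\le\ell$ beyond the virtual vehicle, the track makes an angle of at most $\alpha+\sigma/R$ with the heading of robot $k+1$. So $|\beta|\le\gamma$, and the relative position $(x,y)$ satisfies
$$|y|\le R(\cos\alpha-\cos\gamma)\le a,\qquad \xi\le x\le\lambda+\ell=\xi+R\int_\alpha^\gamma(1-\cos t)\,dt\le\xi+a .$$
The last step uses $1-\cos t\le\sin t$ on $[0,\pi/2]$. Thus robot $k$ stays in view.

If $R_2\ge R_1$, use $R=R_1$ and $\alpha=0$ in every link. Otherwise the sequence $R_k$ decreases, and $R=R_k$ gives $R\cos\alpha=R_{k+1}$, which closes the induction. ∎

## 5 Numerical examples

The following values are obtained from the formulas above.

### 5.1 Basic scenario

Sect. 5.1 of [1] takes $d=2$ m, $a=0.4$ m, $b=\pi/4$ and a leader with $V=0.1$, $\Omega=\pi/15$. Its linear design, which covers all initial states in the box, uses a follower with $V_F=0.9$ and $\Omega_F=\pi/3$.

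From suitable initial states, an identical follower suffices, with delays between about $1.82$ s and $1.88$ s. If $a$ is reduced to $0.38$ m, the near edge requires $\Omega T\ge0.386$ and the lateral edges require $\Omega T\le0.383$. An identical follower then fails under every strategy and from every initial state.

### 5.2 Chain of robots

Sect. 5.4 of [1] takes $d=3$ m, $a=0.4$ m and a first robot with $V=0.02$, $\Omega=\pi/50$. Its fourth robot has $V_4=0.8$. Even with the narrowest heading bound used there, $b=\pi/14$, any number of copies of the first robot can follow it, with delays between about $2.67$ s and $3.33$ s.

By contrast, take the leader of Sect. 5.1 with $d=2$ m, $a=0.2$ m and $b=\pi/2$. Then $R_8\approx2.16$ and $R_9\approx1.39$, while $\xi=1.8$. The longest chain has exactly nine robots, however agile the followers are.

## 6 Conclusions and future work

For identical Dubins-like vehicles and the visibility sets of Assumption 6, the VMP is solvable exactly when a constant time delay solves it.

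We have not decided whether the convex hull of a compact invariant set, taken jointly in $(p,\beta)$, must contain some $\mathcal R(T)$. A positive answer would extend Theorem 8 to general polyhedral visibility sets. Lateral disturbances, asymmetric turn-rate bounds and the best constant in Theorem 13 also remain to be studied.

## Appendix: Proof of Theorem 13

Let $K\subset\mathcal S$ be given by Lemma 2, and let $D$ be the maximum of $\Pi_\pm$ over $K\times\mathbb R$. Then $\max_K|p|\le D\le\max_{\mathcal F}|p|+2b$. All implied constants depend only on $b$ and $\max_{\mathcal F}|p|$.

Call $(s,\theta)$ *good* for a sign if the corresponding $\Pi_\pm$ is at least $D-O(\varepsilon)$. By (4), this property survives a matching turn or a run of bounded duration. We use a bounded number of such maneuvers.

*(a) If $(s,\theta)$ is good for $+$, then $M\beta\le D+O(\varepsilon)$.*

Let L turn left. Within time $2\pi+b$, the angle $\theta_F+\beta/2=\theta_L-\beta/2$ reaches a multiple of $2\pi$. Since $\dot\beta\ge-\varepsilon$, the heading difference is then $\beta'\ge\beta-O(\varepsilon)$. By (3),
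$$D-M\beta'\ge\cos\delta\,\big(D-O(\varepsilon)-M\beta'\big),$$
which gives the claim.

*(b) Start a run of duration $b+1$ from a good pair with $\theta_L=0$. At the instant when $|\theta_F|$ takes its minimum $\mu$, we have $\mu=O(\sqrt\varepsilon)$ and $z\ge D-O(\varepsilon)$, and the pair is good for both signs.*

Indeed, $z(0)+g(|\theta_F(0)|)\ge D-O(\varepsilon)$ and $z(b+1)\le D$. So (5) gives $g'(\mu)=O(\varepsilon)$. It follows that $\mu=O(\sqrt\varepsilon)$ and $g(\mu)\le b\,g'(\mu)=O(\varepsilon)$. The remaining claims follow from $\Pi_\pm=z\mp g(\theta_F)$.

At this instant the second coordinate of $P_L-P_F$ has modulus at most $\sqrt{D^2-z^2}=O(\sqrt\varepsilon)$. Therefore
$$p\cdot e(\psi)=(P_L-P_F)\cdot e(\theta_F+\psi)\ge D-O(\varepsilon)\qquad\text{for }|\psi|\le\mu.\tag{8}$$

*(c) Conclusion.* Put $T=\min\{b,D/M\}$. Start from a maximizer, turn in the corresponding direction until $\theta_L\in2\pi\mathbb Z$, and shift the headings so that $\theta_L=0$. Run until the instant given by (b). Then make one full left turn, and run again until the instant given by (b). Let $\mu$ be the minimum in this second run, measured from the heading $2\pi$.

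During the loop and the second run, $\theta_F$ takes each value $2\pi-\psi$ with $\psi\in[\mu,\pi]$. By (a), $\beta\le T+O(\varepsilon)$ there. Since $g'\le2$, the computation (7) gives
$$p\cdot e(\psi)\ge h_T(\psi)+D-MT-O(\varepsilon)\ge h_T(\psi)-O(\varepsilon).$$
For $\psi\in[0,\mu]$, the last bound follows from (8), because $h_T\le MT\le D$. A right loop covers the mirror directions. Thus the support function of $\mathcal F$ is at least that of $\mathcal C(T)$ minus $O(\varepsilon)$. ∎
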